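\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cco}{\operatorname{\overline{co}}}

\title{Data-dependent formulas for the subdifferential of convex pointwise suprema: a counterexample, a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caro and Hantoute recently stated a formula for the subdifferential of the supremum of an arbitrary family of lower semicontinuous convex functions that involves only the individual functions. We show that the formula is false as stated, already on the real line. It becomes true, for arbitrary families on locally convex spaces, if every proper function also enters with all weights below its prescribed one. The proof takes about a page and uses only separation and affine minorants. The same argument gives the unmodified formula in the compact-continuous setting, and whenever the data have no arbitrarily narrow dips of the kind found in the counterexample.
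\end{abstract}

\noindent\textbf{Keywords:} pointwise supremum, approximate subdifferential, affine minorant, normal cone, counterexample

\section{Introduction}

A basic task of convex analysis is to compute the subdifferential of a supremum $f:=\sup_{t\in T}f_t$ from the functions $f_t$. The classical answers concern finite families \cite{Br72} or points at which $f$ is continuous \cite{Va69,Vo93}, and they involve only the functions that are active, or nearly so, at the reference point. Hantoute, L\'opez and Z\u{a}linescu \cite{HLZ08} treated arbitrary families by adding the normal cones to the finite-dimensional sections of $\dom f$; see also \cite{LN11}.

Later work aims to remove these cones. Correa, Hantoute and L\'opez \cite{CHL} replaced them by $\e$-subdifferentials of weighted data functions, assuming that $T$ is compact and the maps $t\mapsto f_t(z)$ are upper semicontinuous. Hantoute and L\'opez \cite{HL22} handled arbitrary families by means of finite maxima or finite weighted sums of the data. The main theorem of Caro and Hantoute \cite[Theorem 12]{CH} asserts that one weight per function is enough for every family of lower semicontinuous convex functions on a locally convex space. Namely, for $x\in\dom f$,
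\begin{equation}\label{old}
\partial f(x)=\bigcap_{\e>0}\cco\Big(A_\e+\e\big(B_{\e}\cup C_\e\cup\{\theta\}\big)\Big).
\end{equation}
Here $\theta$ is the origin. With $\Pp:=\{t\in T: f_t\text{ is proper}\}$ and $T_\e(x):=\{t\in\Pp:f_t(x)\ge f(x)-\e\}$, the three sets are the following:
\begin{itemize}
\item $A_\e:=\bigcup_{t\in T_\e(x)}\partial_\e f_t(x)$ comes from the $\e$-active functions;
\item $B_{\e}:=\bigcup_{t\in\Pp\setminus T_\e(x)}\partial_\e(\alpha_tf_t)(x)$ comes from the other proper functions, with the weights $\alpha_t$ of Definition \ref{weights} below;
\item $C_\e:=\bigcup_{t\in T\setminus\Pp}\N^\e_{\dom f_t}(x)$ comes from the improper functions.
\end{itemize}

Our aim was a simpler proof of this theorem. \emph{It cannot be proved as stated, because \eqref{old} is false.} On $\R$, let $f_n(y):=-ny$ for $y\le1/n$ and $f_n(y):=+\infty$ otherwise, $n=1,2,\dots$. The supremum is the indicator function of $\{0\}$, so $\partial f(0)=\R$. All the functions are proper and active at $0$, and $\partial_\e f_n(0)=[-n,(\e-1)n]$. Hence the right-hand side of \eqref{old} is $]-\infty,-1]$ (Example \ref{ex1}).

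We prove instead a corrected formula for the same spaces, families and points. Put $\alpha_t:=1$ for $t\in T_\e(x)$, and replace $B_\e$ with
\begin{equation}\label{Bhat}
\widehat B_{\e}:=\bigcup_{t\in\Pp}\ \bigcup_{0<\lambda\le\alpha_t}\partial_\e(\lambda f_t)(x).
\end{equation}
Then (Theorem \ref{main})
\begin{equation}\label{new}
\partial f(x)=\bigcap_{\e>0}\cco\Big(A_\e+\e\big(\widehat B_{\e}\cup C_\e\cup\{\theta\}\big)\Big),
\end{equation}
provided that the weights do not grow too fast as $\e\downarrow0$. This proviso is tacit in \cite{CH} and cannot be dropped. Like \eqref{old}, the new formula uses the data functions one at a time, at the point $x$, and does not mention $\dom f$. We also prove the inclusion ``$\supset$'' in \eqref{old} for all families, and \eqref{old} itself under either of two additional assumptions (Theorem \ref{orig}).

The argument in \cite{CH} rests on the formula of \cite{HLZ08}, a normal cone formula from \cite{HL22}, a reduction to $n+1$ functions in dimension $n$, the Hiriart-Urruty--Phelps sum rule, and a passage from finite to infinite dimension. We need none of these. An affine minorant of $f_t$ either comes within $\e$ of $f(x)$ at $x$, and then its slope lies in $A_\e$, or it does not, and then an explicit multiple of its slope lies in $\widehat B_\e$. This alternative bounds $f$ along rays from $x$, and separation finishes the proof.

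Several ingredients are due to others. The weights come from \cite[Corollary 7]{CHL}. The idea of comparing the domain of a support function with the cone of feasible directions comes from the proof of \cite[Theorem 6]{CHL}, and our proof of the easy inclusion ``$\supset$'' follows \cite{CHL,CH}. The affine minorants of the data, in the form of epigraphs of conjugates, describe $\N_{\dom f}(x)$ in \cite[Lemma 5]{HLZ08}. Unions over multiples $\lambda f_t$ appear in \cite[Corollary 11]{CHL} and \cite[Theorem 4]{CCH}. They also appear, in finite dimension, in Step 2 of the proof of \cite[Theorem 6]{CH}, where they are then removed by a lemma that our example refutes.

After the preliminaries of Section \ref{s2}, Section \ref{s3} proves two estimates and deduces the normal cone to $\dom f$. Section \ref{s4} contains the proof of \eqref{new} and the counterexamples. Section \ref{s5} gives conditions under which \eqref{old} holds.

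\section{Notation and preliminaries}\label{s2}

Let $X$ be a real separated locally convex space, and let its dual $X^*$ carry any topology compatible with the pairing. For $S\subset X^*$ we write $\cco S$ for the closed convex hull, $[\cco S]_\infty$ for its recession cone, and $\sigma_S(u):=\sup_{a\in S}\langle a,u\rangle$ for the support function. A Minkowski sum with an empty summand is empty.

A function $g:X\to\overline\R:=\R\cup\{\pm\infty\}$ has domain $\dom g:=\{y:g(y)<+\infty\}$. It is proper if $\dom g\neq\emptyset$ and $g>-\infty$. For $\e\ge0$ and $g(x)\in\R$,
\[
\partial_\e g(x):=\{a\in X^*:\langle a,y-x\rangle\le g(y)-g(x)+\e\ \text{ for all }y\in X\}.
\]
This set is taken to be empty if $g(x)\notin\R$, and $\partial g:=\partial_0g$. The indicator function of $K\subset X$ is $\I_K$, and $\N_K^\e(x):=\partial_\e\I_K(x)$, $\N_K(x):=\N^0_K(x)$. We abbreviate lower semicontinuous to lsc.

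Sections \ref{s3} and \ref{s4} use only two textbook facts \cite[Chapter I]{ET}.
\begin{itemize}
\item[(F1)] A nonempty closed convex subset of a locally convex space is strictly separated from any outside point by a continuous linear functional. In particular, for $\emptyset\ne S\subset X^*$, we have $x^*\in\cco S$ if and only if $\langle x^*,u\rangle\le\sigma_S(u)$ for all $u\in X$.
\item[(F2)] A proper lsc convex function is the supremum of its continuous affine minorants. In particular, for $\e>0$ its $\e$-subdifferential is nonempty at each point of its domain.
\end{itemize}
An improper lsc convex function $g$ equals $-\infty$ on its domain. Indeed, if $g(z)=-\infty$ and $y\in\dom g$, then $g=-\infty$ on the segment $]y,z]$ by convexity, and at $y$ by lower semicontinuity. Thus $\dom g=\{y:g(y)\le0\}$ is closed and convex.

From now on $f_t:X\to\overline\R$, $t\in T$, are lsc convex functions, $f:=\sup_{t\in T}f_t$, and $x\in\dom f$. If $f(x)=-\infty$, then $\partial f(x)$ and all the sets $A_\e$ are empty, so \eqref{old} and \eqref{new} hold trivially. \emph{We therefore assume that $f(x)\in\R$.} Any $f_t$ that is finite at $x$ is proper, by the previous paragraph. Hence $f$ is proper, $T_\e(x)\ne\emptyset$, and $A_\e\neq\emptyset$ by (F2). We put
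\[
d_t:=f(x)-f_t(x)\in[0,+\infty[\,,\qquad t\in\Pp .
\]

\section{Feasible directions and the normal cone to the domain}\label{s3}

We first recall the weights of \cite{CHL,CH}.

\begin{defi}\label{weights}
Let $\e>0$. Real numbers $\alpha_t=\alpha_{t,\e}$, $t\in\Pp$, are \emph{admissible weights} if $\alpha_t=1$ for $t\in T_\e(x)$ and
\[
\alpha_t\ge\rho_{t,\e}:=\frac{\e}{\max\{2d_t-\e,\ \e\}}\quad(t\in\Pp),\qquad
M_\e:=\sup_{t\in\Pp}\alpha_t(1+d_t)<+\infty .
\]
\end{defi}

The condition $M_\e<+\infty$ is equivalent to the two conditions $\sup_t\alpha_t<+\infty$ and $\inf_t\alpha_tf_t(x)>-\infty$ of \cite[Theorem 12]{CH}. The choice $\alpha_t=\rho_{t,\e}$ is always admissible and gives $M_\e\le1+\e$, because $\rho_{t,\e}\le1$ and $\rho_{t,\e}d_t\le\e$. Given admissible weights, we abbreviate
\[
D_\e:=B_\e\cup C_\e\cup\{\theta\},\qquad \widehat D_\e:=\widehat B_\e\cup C_\e\cup\{\theta\}.
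\]
Both sets have nonnegative support functions, and $A_\e\cup D_\e\subset\widehat D_\e$.

The next lemma is the main step of the paper.

\begin{lem}\label{key}
Let $\e>0$ and $u\in X$. If $r:=\sigma_{A_\e}(u)$ and $m:=\sigma_{\widehat D_\e}(u)$ are finite, then
\[
f(x+su)\le f(x)+sr\qquad\text{for all sufficiently small }s>0.
\]
\end{lem}

\begin{proof}
Take any $s>0$ with $sm\le\e/4$ and $sr\ge-\e/2$. We show that $f_t(x+su)\le f(x)+sr$ for every $t\in T$.

Let $f_t$ be proper. By (F2), it suffices to prove $\ell(x+su)\le f(x)+sr$ for each continuous affine minorant $\ell$ of $f_t$. Write
\[
\ell(y)=f(x)-c+\langle a,y-x\rangle,\qquad a\in X^*,\ c\in\R.
\]
From $\ell\le f_t$ and $f_t(x)\le f(x)$ we get $c\ge d_t\ge0$ and $a\in\partial_cf_t(x)$.
\begin{itemize}
\item If $c\le\e$, then $t\in T_\e(x)$ and $a\in A_\e$. Hence $\ell(x+su)\le f(x)+sr$.
\item If $c>\e$, put $\lambda:=\e/(2c)$. Since $2c\ge\max\{2d_t-\e,\e\}$, we have $\lambda\le\rho_{t,\e}\le\alpha_t$, and so $\lambda a\in\partial_{\e/2}(\lambda f_t)(x)\subset\widehat B_\e$. Hence $s\langle a,u\rangle\le sm/\lambda\le c/2$, and
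\[
\ell(x+su)\le f(x)-c/2\le f(x)-\e/2\le f(x)+sr .
\]
\end{itemize}

Let $f_t$ be improper, and suppose that $x+su\notin\dom f_t$. By (F1) there are $a\in X^*$ and $\gamma\in\R$ with
\[
\langle a,y-x\rangle<\gamma<s\langle a,u\rangle\qquad\text{for all }y\in\dom f_t .
\]
Taking $y=x$ shows that $\gamma>0$, so we may rescale to $\gamma=\e$. Then $a\in C_\e$ and $\e<sm$, contrary to the choice of $s$. Thus $x+su\in\dom f_t$, that is, $f_t(x+su)=-\infty$.
\end{proof}

The estimates in the opposite direction come directly from the definitions.

\begin{lem}\label{easy}
For $\e>0$ and $y\in\dom f$,
\[
\sigma_{A_\e}(y-x)\le f(y)-f(x)+2\e,\qquad
\sigma_{\widehat D_\e}(y-x)\le M_\e\big(1+|f(y)-f(x)|\big)+\e .
\]
\end{lem}

\begin{proof}
If $t\in\Pp$, $\lambda>0$ and $a\in\partial_\e(\lambda f_t)(x)$, then
\[
\langle a,y-x\rangle\le\lambda\big(f(y)-f(x)+d_t\big)+\e .
\]
For $a\in A_\e$ use $\lambda=1$ and $d_t\le\e$. For $a\in\widehat B_\e$ use $\lambda\le M_\e$ and $\lambda d_t\le M_\e$. Finally, $\langle a,y-x\rangle\le\e$ for $a\in C_\e\cup\{\theta\}$, since $y\in\dom f_t$ for all $t$.
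\end{proof}

The two lemmas give a corrected form of the recession cone formula in \cite[Theorems 6 and 9]{CH}. It is not needed for the main theorem.

\begin{cor}\label{cone}
For every $\e>0$ and all admissible weights,
\[
\dom\sigma_{\widehat D_\e}=\R_+(\dom f-x)\qquad\text{and}\qquad\N_{\dom f}(x)=[\cco\widehat D_\e]_\infty .
\]
\end{cor}

\begin{proof}
The first equality follows from Lemmas \ref{key} and \ref{easy}, as $A_\e\subset\widehat D_\e$. Since $\theta\in\widehat D_\e$, (F1) shows that $x^*\in[\cco\widehat D_\e]_\infty$ if and only if $\gamma\langle x^*,\cdot\rangle\le\sigma_{\widehat D_\e}$ for all $\gamma>0$. This says that $x^*$ is nonpositive on $\dom\sigma_{\widehat D_\e}$, that is, $x^*\in\N_{\dom f}(x)$.
\end{proof}

\section{The subdifferential of the supremum}\label{s4}

\begin{theo}\label{main}
Let $f_t:X\to\overline\R$, $t\in T$, be lsc convex functions, let $f:=\sup_{t\in T}f_t$, and let $f(x)\in\R$. For each $\e>0$ choose admissible weights, in such a way that
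\begin{equation}\label{unif}
\liminf_{\e\downarrow0}\ \e M_\e=0 .
\end{equation}
Then
\[
\partial f(x)=\bigcap_{\e>0}\cco\Big(A_\e+\e\big(\widehat B_{\e}\cup C_\e\cup\{\theta\}\big)\Big).
\]
In particular, the inclusion ``$\supset$'' in \eqref{old} holds.
\end{theo}

\begin{rem}
Condition \eqref{unif} is used only for ``$\supset$''. It holds whenever $M_\e$ stays bounded as $\e\downarrow0$, for instance when $\alpha_t=\rho_{t,\e}$. The proof in \cite{CH} assumes such a bound implicitly, since it keeps the bounds on the weights fixed while $\e\downarrow0$. Example \ref{ex4} shows that a condition of this kind is necessary.
\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
By (F1), $x^*$ belongs to the right-hand side if and only if
\begin{equation}\label{supp}
\langle x^*,u\rangle\le\sigma_{A_\e}(u)+\e\,\sigma_{\widehat D_\e}(u)\qquad\text{for all }u\in X\text{ and }\e>0 .
\end{equation}

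Let $x^*\in\partial f(x)$. In proving \eqref{supp} we may assume that both support functions are finite at $u$. Lemma \ref{key} then gives, for small $s>0$,
\[
s\langle x^*,u\rangle\le f(x+su)-f(x)\le s\,\sigma_{A_\e}(u),
\]
and \eqref{supp} follows because $\sigma_{\widehat D_\e}\ge0$.

Conversely, assume \eqref{supp} and let $y\in\dom f$. By Lemma \ref{easy},
\[
\langle x^*,y-x\rangle\le f(y)-f(x)+2\e+\e M_\e\big(1+|f(y)-f(x)|\big)+\e^2 .
\]
Taking the lower limit as $\e\downarrow0$ gives $\langle x^*,y-x\rangle\le f(y)-f(x)$. Thus $x^*\in\partial f(x)$. The last assertion holds because $B_\e\subset\widehat B_\e$.
\end{proof}

We now show that $\widehat B_\e$ cannot be replaced with $B_\e$.

\begin{exam}[Formula \eqref{old} is false]\label{ex1}
Let $X=\R$, $T=\{1,2,\dots\}$, $x=0$ and $f_n:=h_n$, where
\[
h_n(y):=\begin{cases}-ny,&y\le1/n,\\ +\infty,&y>1/n.\end{cases}
\]
These functions are proper, lsc and convex, and they vanish at $0$. If $y<0$, then $h_n(y)\to+\infty$. If $y>0$, then $h_n(y)=+\infty$ for large $n$. Hence $f=\I_{\{0\}}$ and
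\[
\partial f(0)=\N_{\dom f}(0)=\R .
\]
For $\lambda>0$, we have $a\in\partial_\e(\lambda h_n)(0)$ if and only if $(a+\lambda n)y\le\e$ for all $y\le1/n$, that is, $0\le a+\lambda n\le\e n$. Thus
\begin{equation}\label{hn}
\partial_\e(\lambda h_n)(0)=[-\lambda n,\ (\e-\lambda)n].
\end{equation}
Every index is active, so $B_\e=C_\e=\emptyset$ and there are no weights to choose. By \eqref{hn}, $\cco A_\e=\ ]-\infty,\e-1]$ for $0<\e\le1$. The right-hand side of \eqref{old} is therefore $]-\infty,-1]\ne\R$. In contrast, \eqref{hn} with $\lambda=\min\{1,\e/2\}$ gives $\widehat B_\e=\R$, in agreement with Theorem \ref{main}.

Infinite values of the data are not the cause. The real-valued functions $y\mapsto\max\{-ny,\ n^2y-n-1\}$ have the same supremum. They lie below $h_n$ and vanish at $0$, so their $\e$-subdifferentials at $0$ are contained in those of $h_n$, and \eqref{old} fails for them too.
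\end{exam}

\begin{rem}
Example \ref{ex1} also contradicts Theorems 6 and 9 and Corollary 13 of \cite{CH}. The error can be traced to \cite[Lemma 1]{CH}, which would give
\[
\Big[\cco\bigcup_{n\ge1,\ 0<\lambda\le1}\partial_\e(\lambda h_n)(0)\Big]_\infty\subset\Big[\cco\bigcup_{n\ge1}\partial_\e h_n(0)\Big]_\infty .
\]
For $\e\le1$ this reads $\R\subset\ ]-\infty,0]$. The proof of that lemma replaces the union of two nonempty sets by their sum. For a single pair of sets this preserves the recession cone of the closed convex hull, but there it is applied to infinitely many pairs at once.
\end{rem}

\begin{exam}[Continuity of $f$ at some point does not help]\label{ex2}
On $\R^2$ let $f_n(y):=-ny_1$ if $y_2\ge-1/n$ and $f_n(y):=+\infty$ otherwise, $n\ge1$. Then $f(y)=-y_1+\I_{\R^2_+}(y)$ is continuous at $(1,1)$. All indices are active at $x=\theta$, and $\partial_\e f_n(\theta)=\{-n\}\times[-\e n,0]$. Hence
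\[
\cco A_\e=\{(a,b):a\le-1,\ \e a\le b\le0\}.
\]
The right-hand side of \eqref{old} is $]-\infty,-1]\times\{0\}$, whereas $\partial f(\theta)=\ ]-\infty,-1]\,\times\,]-\infty,0]$.

The necessary optimality conditions of \cite[Section 5]{CH} fail here as well. The origin minimizes $y_2$ subject to $f_n(y)\le0$ for all $n$, and $(1,1)$ is a Slater point. Yet no positive multiple of $(0,-1)$ lies in $\cco A_\e$ or in its recession cone.
\end{exam}

Example \ref{ex1} shows that small multiples of the $\e$-active functions cannot be left out of \eqref{Bhat}. The same is true of the other proper functions.

\begin{exam}\label{ex3}
On $\R$ consider the zero function together with the functions $h_n-\frac12$, $n\ge1$. Again $f=\I_{\{0\}}$ and $\partial f(0)=\R$. For $\e<\frac12$ only the zero function is $\e$-active at $0$, and its multiples contribute only the point $0$. The other functions have weights $\alpha_n\ge\e/(1-\e)>\e$. By \eqref{hn}, $B_\e\subset\ ]-\infty,0]$ for every admissible choice.
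\end{exam}

\begin{exam}[Condition \eqref{unif} cannot be dropped]\label{ex4}
On $\R$ let $f_1:=0$, $f_2(y):=y-1$ and $x=0$. For $\e<1$ the weight $\alpha_2:=1/\e$ is admissible, and $\e M_\e=2$. We have $1\in A_\e+\e D_\e$ for every $\e>0$, although $\partial f(0)=\{0\}$. So ``$\supset$'' fails in both \eqref{old} and \eqref{new}.
\end{exam}

\section{The original formula under structural assumptions}\label{s5}

In Example \ref{ex1} the functions fall by a fixed amount and rise again within arbitrarily short distances from $x$. Assumption (a) below excludes such narrow dips. The theorem therefore shows that, under \eqref{unif}, every counterexample to \eqref{old} must contain them. Assumption (b) is the compact-continuous setting of \cite{CHL}, and for it we use the covering argument of \cite[Lemma 5]{CHL}.

We need one more classical fact \cite[Theorem 2.4.11]{Za02}: if $g$ is proper, lsc and convex, $x\in\dom g$ and $\e>0$, then
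\begin{equation}\label{dd}
\sigma_{\partial_\e g(x)}(u)=\inf_{s>0}\frac{g(x+su)-g(x)+\e}{s}\qquad\text{for all }u\in X.
\end{equation}

\begin{theo}\label{orig}
In the setting of Theorem \ref{main}, formula \eqref{old} holds under either of the following assumptions.
\begin{itemize}
\item[\rm(a)] For all $u\in X$ and $\eta>0$ there is $\delta>0$ such that each $t\in\Pp$ satisfies at least one of
\begin{align}
&f_t(x+\delta u)\le f_t(x),\label{n1}\\
&f_t(x+su)\ge f_t(x)-\eta(1+d_t)\quad\text{for all }s\in[0,\delta].\label{n2}
\end{align}
\item[\rm(b)] $T$ is a compact topological space, and $t\mapsto f_t(z)$ is upper semicontinuous for every $z\in X$.
\end{itemize}
\end{theo}

\begin{proof}
Only ``$\subset$'' remains to be proved. Fix $\e>0$, $u\in X$ and a real number $m>0$ with $\sigma_{A_\e\cup D_\e}(u)<m$. It suffices to show that $\sigma_{\widehat D_\e}(u)<+\infty$. Indeed, Lemma \ref{key} then gives $\langle x^*,u\rangle\le\sigma_{A_\e}(u)\le\sigma_{A_\e+\e D_\e}(u)$ for all $x^*\in\partial f(x)$, and (F1) applies as before.

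(a) Take $\delta$ for $\eta:=\e/(2M_\e)$. Put $\delta_0:=\min\{\delta,\e/(2m)\}$ and
\[
\varphi_t(s):=\alpha_t\big(f_t(x+su)-f_t(x)\big),\qquad t\in\Pp .
\]
We claim that each $t\in\Pp$ has a step $s_t\ge\delta_0$ with $\varphi_t(s_t)\le ms_t$. Under \eqref{n1}, take $s_t:=\delta$. Under \eqref{n2}, note that $\partial_\e(\alpha_tf_t)(x)\subset A_\e\cup D_\e$, so \eqref{dd} gives $s_t>0$ with $\varphi_t(s_t)+\e<ms_t$. If $s_t\le\delta$, then $\varphi_t(s_t)\ge-\eta M_\e=-\e/2$, which forces $s_t>\e/(2m)$. This proves the claim.

Now let $0<\lambda\le\alpha_t$ and $a\in\partial_\e(\lambda f_t)(x)$. Then
\[
s_t\langle a,u\rangle\le(\lambda/\alpha_t)\varphi_t(s_t)+\e\le ms_t+\e .
\]
Hence $\sigma_{\widehat D_\e}(u)\le m+\e/\delta_0$.

(b) Apply \eqref{dd} to $\alpha_tf_t$ if $t\in\Pp$, and to $\I_{\dom f_t}$ otherwise. For each $t\in T$ this gives $s_t>0$ with $x+s_tu\in\dom f_t$. By convexity of the $f_t$, the open sets
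\[
V_k:=\{t\in T:f_t(x+u/k)<f(x)+k\},\qquad k=1,2,\dots,
\]
increase with $k$ and cover $T$. So $T=V_k$ for some $k$. Then $x+u/k\in\dom f$, and Lemma \ref{easy} gives $\sigma_{\widehat D_\e}(u)<+\infty$.
\end{proof}

\begin{cor}
In the setting of Theorem \ref{main}, formula \eqref{old} holds in each of the following cases:
\begin{itemize}
\item[\rm(i)] every proper $f_t$ is affine;
\item[\rm(ii)] $\Pp$ is finite, or $x$ minimizes every proper $f_t$;
\item[\rm(iii)] $x$ lies in the algebraic interior of $\dom f$.
\end{itemize}
\end{cor}

\begin{proof}
We check (a). An affine function satisfies \eqref{n1} or \eqref{n2} for every $\delta$, according to the sign of its slope along $u$. In case (ii), \eqref{n2} follows from lower semicontinuity or from minimality. In case (iii), choose $\tau>0$ with $y:=x-\tau u\in\dom f$. For $s\ge0$ and $t\in\Pp$, convexity gives
\[
f_t(x+su)-f_t(x)\ge-\frac s\tau\big(f_t(y)-f_t(x)\big)\ge-\frac s\tau\big(|f(y)-f(x)|+d_t\big).
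\]
Thus \eqref{n2} holds with a $\delta$ independent of $t$.
\end{proof}

\section{Concluding remarks}

The principle proposed in \cite{CH} is correct: the subdifferential of an arbitrary supremum of lsc convex functions can be written in terms of the individual functions at the reference point, with no normal cone to $\dom f$. One admissible weight per function does not suffice, but the interval of weights below it does, and the proof then reduces to the two cases of Lemma \ref{key}.

Results derived from \cite{CH} should be checked against Example \ref{ex1}, and some of them are unaffected. For instance, the recession cone formula for normal cones to sublevel sets in \cite[Theorem 4]{CCH} is obtained by applying \cite[Theorem 9]{CH} to a family that is closed under multiplication by positive scalars and whose supremum vanishes at $x$. For such a family and $\alpha_t=\rho_{t,\e}$, every multiple in \eqref{Bhat} is itself an $\e$-active member of the family. Hence $\widehat B_\e=A_\e$, and Corollary \ref{cone} supplies the step that is needed.

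\end{document}
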